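# The Exact Teaching Dimension of Integer Octagons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive synthesizer builds a program or an invariant from examples, and the teaching dimension measures how many examples are needed before only one candidate remains. Jha, Seshia and Zhu stated that a minimum teaching set for an octagon has size $|V_{moc}|+|F|$, the size of a smallest covering set of vertices plus the number of facets. We study bounded, nonempty octagons in $\mathbb Z^d$ and give an exact formula for each of them. It reduces to the earlier expression for full-dimensional octagons whose axis-normal facets have no coordinate of width one. In general, the earlier expression can be too large or exponentially too small. We then determine the teaching dimension of the class: it is $4$, $12$ and $28$ for $d=1,2,3$, and $3^d$ for every $d\ge4$. Finally, for $d\ge 2$ we show that the largest value of $|V_{moc}|$ is $4\lfloor d^2/4\rfloor$, and that this number is also the preference-based teaching dimension of octagons.

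## 1 Problem Definition

In formal inductive synthesis, a learner searches a class of candidates using examples supplied by an oracle [6]. Octagons, the conjunctions of constraints $\pm x_i\pm x_j\le c$ and $\pm x_i\le c$, are a standard class of candidates for numerical invariants [11]. We ask how many labelled points are needed to single out one of them. The measure is that of Goldman and Kearns [4].

**Definition 1.1** *A teaching set for a concept $P$ in a class $\mathcal C$ is a set of labelled examples with which $P$, and no other member of $\mathcal C$, is consistent. Its minimum size is $TD(P)$. The teaching dimension of the class is $TD(\mathcal C)=\sup_{P\in\mathcal C}TD(P)$.*

We also use a variant due to Gao, Ries, Simon and Zilles [3], in which the teacher knows the learner's bias.

**Definition 1.2** *The preference-based teaching dimension of $\mathcal C$ is the least $m$ for which some strict partial order of preference on $\mathcal C$ has the following property. Each $P\in\mathcal C$ is consistent with a set of at most $m$ labelled examples, and is preferred to every other concept consistent with that set.*

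Jha, Seshia and Zhu [7, Theorem 2.1] announced, without proof, that $TD(P)=|V_{moc}|+|F|$ for every octagon $P$. They did not specify the domain of the examples. Over $\mathbb R^d$ no finite teaching set exists, because all the constants can be increased slightly without changing any of finitely many labels. We therefore work with integer points, as Goldman and Kearns did for boxes.

In this setting we replace the announced formula by one that holds for every bounded, nonempty octagon, and we find its maximum in every dimension. We know of no earlier determination of this maximum.

## 2 Teaching Octagons

Let $U=\{\pm e_1,\dots,\pm e_d\}$ and $\Phi=U\cup\{u+v: u,v\in U,\ u\perp v\}$, so that $|\Phi|=2d^2$. We write $x_u$ for $u\cdot x$, and $h_X(\alpha)=\max_{x\in X}\alpha\cdot x$.

**Definition 2.1** *An octagon is a nonempty set $P=\{x\in\mathbb Z^d:\alpha\cdot x\le c_\alpha \text{ for all }\alpha\in\Phi\}$ with finite constants $c_\alpha$. The class of octagons is $\mathcal O_d$. Real octagons are defined in the same way in $\mathbb R^d$. The facets of $P$ are those of the polytope*
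$$\bar P=\{x\in\mathbb R^d:\alpha\cdot x\le h_P(\alpha)\text{ for all }\alpha\in\Phi\}.$$
*We call $P$ full-dimensional if no $\alpha\in\Phi$ is constant on it. Equivalently, $\bar P$ has dimension $d$.*

Throughout, $TD(P)$ is taken with respect to the whole class $\mathcal O_d$.

**Definition 2.2** *A minimal octagon-covering set $V_{moc}$ is a smallest subset of $P$ containing a maximizer over $P$ of each $\alpha\in\Phi$. We put $\sigma(P)=|V_{moc}|$.*

The points of $V_{moc}$ can be chosen among the vertices of the convex hull of $P$. When $\bar P$ has integer vertices, this is the notion of [7] for the description of $P$ in which all constants are tight.

**Definition 2.3** *The width of a coordinate on an octagon $X$ is its maximum minus its minimum. The coordinate is constant, narrow or wide if its width is $0$, $1$ or at least $2$, respectively. The pattern of $x\in X$ is its restriction to the narrow coordinates. The number of patterns is $\pi(X)$, which is $1$ if no coordinate is narrow.*

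**Definition 2.4** *Let $P$ be full-dimensional. A facet is axial if its outer normal lies in $U$, and oblique otherwise. An oblique facet $F$ has weight $\mu(F)=1$.*

*We identify an axial facet with normal $u$ with the octagon $F=\{y\in P:y_u=h_P(u)\}$. A point $y\in F$ is an exit if $y+u$ satisfies all the other facet inequalities of $P$. The weight $\mu(F)$ is the number of patterns of $F$ that occur at exits. We call $P$ thick if no axial facet has a narrow coordinate.*

**Definition 2.5** *Two nonconstant coordinates $i,j$ of an octagon $P$ are tied if $x_i-x_j$ or $x_i+x_j$ is constant on $P$. The core $P^\circ$ is the projection of $P$ onto one coordinate from each class of tied coordinates.*

We check in Section 2.2 that the core is a full-dimensional octagon. The core of a single point has no coordinates and no facets.

We now state the results.

**Theorem 2.1** *Let $P\in\mathcal O_d$ have $z$ constant coordinates and classes of tied coordinates of sizes $n_1,\dots,n_k$. Then*
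$$TD(P)=|V_{moc}|+\sum_{F\text{ a facet of }P^\circ}\mu(F)+\sum_{a=1}^k\left(2^{n_a}-2\right)+\left(3^z-1\right)\pi(P).$$
*If $P$ is thick, this equals $|V_{moc}|$ plus the number of facets.*

**Theorem 2.2** *Let $d\ge2$ and $q_d=4\lfloor d^2/4\rfloor$. The maximum of $|V_{moc}|$ over $\mathcal O_d$ is $q_d$, and the preference-based teaching dimension of $\mathcal O_d$ is $q_d$. Both statements also hold for real octagons.*

Let $\kappa_d=\sigma(\{0,1\}^d)$. For $d\ge2$, this is the least number of binary vectors that show all four combinations on every pair of coordinates. Katona [8] and Kleitman and Spencer [9] proved that it is the least $N$ with $\binom{N-1}{\lceil N/2\rceil}\ge d$. We only need that $\kappa_1=2$, that $\kappa_2=\kappa_3=4$, and that $\kappa_d\ge4$ for $d\ge2$.

**Theorem 2.3**

*(a) $TD(\mathcal O_d)$ equals $4,12,28$ for $d=1,2,3$. For $d\ge4$ it equals $3^d$, and only single points attain this value.*

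*(b) For every $d\ge1$, the maximum of $TD(P)$ over full-dimensional $P$ is $d\,2^d+\kappa_d$. The unit cube attains it.*

*(c) For $d\ge2$, the maximum of $TD(P)$ over thick $P$ is $2d^2+q_d$.*

Theorem 2.1 proves the formula of [7] for thick octagons. Without some such hypothesis the formula fails in both directions:

- The unit square needs $12$ examples, whereas it has only four vertices and four facets. The unit $d$-cube needs $d\,2^d$ negative examples and has $2d$ facets.
- The grid $\{0,1,2,3\}^2$ without its four corners needs $8$ examples, whereas $|V_{moc}|+|F|=12$.

By comparison, boxes taught within the class of boxes have teaching dimension $2d+2$ [4].

Theorem 2.2 treats a learner-aware variant of the kind proposed in [7]. It also answers, for types $B$ and $C$, a question of Werner and Yu [13, Question 3.3(1)]. Real octagons are the alcoved polytopes of those types, and $|V_{moc}|$ is their minimum number of generators. Werner and Yu proved that $2d$ generators suffice under Weyl group symmetry and asked for a bound in general. The optimal bound is $q_d$.

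The starting point for Theorem 2.2 is work of Cartwright and Chan [2, Theorem 6]. They showed that a symmetric $n\times n$ tropical matrix of finite symmetric Barvinok rank has rank at most $\max\{n,\lfloor n^2/4\rfloor\}$. We adapt both their removal of a lightest pair and their bipartite extremal example. We add the passage to octagons and the further saving that is needed for odd $d$.

### 2.1 Preliminary lemmas

For octagons, $P\subseteq Q$ holds exactly when $h_P\le h_Q$ on $\Phi$. The smallest octagon containing a finite nonempty set $X$ has tight constants $h_X(\alpha)$. A *successor* of $P$ is an inclusion-minimal octagon strictly containing $P$.

The first lemma is the usual argument for intersection-closed classes; see [5, 10] for spanning sets and teaching in such classes.

**Lemma 2.1** *$TD(P)=\sigma(P)+\nu(P)$, where $\nu(P)$ is the number of successors of $P$.*

*Proof.* A finite teaching set has a positive example, since otherwise a distant single point is consistent with it. The smallest octagon containing the positive examples is consistent, so it equals $P$. Hence there are at least $\sigma(P)$ positive examples. Each successor must contain a negative example. Two distinct successors intersect in exactly $P$, so there are at least $\nu(P)$ negative examples.

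Conversely, take $V_{moc}$ together with one point of $Q\setminus P$ for each successor $Q$. A consistent octagon contains $P$ and contains no successor. As it is finite, it equals $P$. ∎

Put $U_0=U\cup\{0\}$. Call a function $c:U_0+U_0\to\mathbb Z$ *closed* if $c(0)=0$, $c(2u)=2c(u)$, and
$$c(u+v)\le c(u+w)+c(v-w)\qquad\text{for all }u,v,w\in U_0. \tag{1}$$
Every $h_P$ is closed. The next lemma is the known tight closure property of integer octagons [1, 11]. We include its short proof.

**Lemma 2.2** *Let $c$ be closed, and let $P$ be the set of integer solutions of $\alpha\cdot x\le c(\alpha)$ for $\alpha\in\Phi$.*

*(a) An integer assignment to a set $I$ of coordinates extends to a point of $P$ if it satisfies the constraints supported on $I$.*

*(b) $P$ is an octagon and $h_P=c$ on $\Phi$. For perpendicular $u,v\in U$, some $x\in P$ has $x_u=c(u)$ and $x_v=c(u+v)-c(u)$.*

*The same holds with $\mathbb R$ in place of $\mathbb Z$.*

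*Proof.* To add a coordinate $j$ to $I$, we need
$$x_v-c(v-e_j)\le x_j\le c(u+e_j)-x_u$$
for all $u,v\in U_0$ supported on $I$. By (1) and the inequality $x_u+x_v\le c(u+v)$, each lower bound is at most each upper bound. The bounds are integers, so (a) follows by induction.

Since $c(u)+c(-u)\ge0$, we may start with $x_u=c(u)$. The largest value then allowed for $x_v$ is
$$\min\{c(v),\ c(u+v)-c(u),\ c(v-u)+c(u)\}.$$
By (1) this equals $c(u+v)-c(u)$, which gives (b). The real case is identical. ∎

For a point $y$ of an octagon $X$, let $E_X(y)=\{v\in U:y_v=h_X(v)\}$. Call $y$ *central* if none of its wide coordinates is at its minimum or maximum on $X$.

For central $y$, the set $E_X(y)$ consists of both signs of every constant coordinate and one sign of every narrow coordinate. It therefore depends only on the pattern of $y$, and different patterns give incomparable sets.

**Lemma 2.3** *For each $x\in X$ there is a central $y\in X$ with the same pattern. In particular, $E_X(y)\subseteq E_X(x)$.*

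*Proof.* Obtain $y$ from $x$ by moving one unit inward each wide coordinate that is at its minimum or maximum. Write $h=h_X$ and $\ell(u)=-h(-u)$. The one-variable constraints still hold.

For a constraint with normal $u+v$, we may assume $y_u>x_u$. Then $y_u=\ell(u)+1\le h(u)-1$. If the coordinate of $v$ is wide, then $y_v\le h(v)-1$, so
$$y_u+y_v\le \ell(u)+h(v)\le h(u+v).$$
Otherwise $y_v\le\ell(v)+1$, so $y_u+y_v\le h(u)+\ell(v)\le h(u+v)$. ∎

Consider the vectors $u\in U$ for which $x_u$ is nonconstant on an octagon $Q$. Call two of them, $u$ and $v$, equivalent if $x_u-x_v$ is constant on $Q$. An equivalence class $B$ is a *block* of $Q$, and we put $g_B=\sum_{u\in B}u$.

**Lemma 2.4** *Any two points of $Q$ are joined by a path in $Q$ whose steps are vectors $g_B$.*

*Proof.* Let $p\ne x$ be points of $Q$. For $u,v\in U$, write $u\to v$ if $p_u-p_v=h_Q(u-v)$. This relation is reflexive, and it is transitive because $h_Q$ is subadditive. Both $u\to v$ and $v\to u$ hold exactly when $u-v$ is constant on $Q$.

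If $u\to v$, then $x_v-p_v\ge x_u-p_u$. So the nonempty set $\{u:x_u>p_u\}$ is closed under $\to$. It therefore contains a strongly connected component $B$ with no outgoing arrow, and $B$ is a block.

We claim that $p+g_B\in Q$. Let $\alpha\in\Phi$ satisfy $\alpha\cdot g_B>0$. If $\alpha$ is an element of $B$ or a sum of two elements of $B$, then $\alpha\cdot(p+g_B)\le\alpha\cdot x$. Otherwise $\alpha=u+v$ with $u\in B$ and $\pm v\notin B$. Then $\alpha\cdot g_B=1$, and $\alpha\cdot p\le h_Q(\alpha)-1$ because $u\not\to -v$. This proves the claim.

The point $p+g_B$ is closer to $x$ in the $\ell_1$ norm, so induction finishes the proof. ∎

### 2.2 Negative examples: proof of Theorem 2.1

Write $h=h_P$. The *excess* of an octagon $Q\supseteq P$ is the function $h_Q-h$ on $\Phi$. Let $P[x]$ be the smallest octagon containing $P$ and $x$. Its excess is
$$\delta_x(\alpha)=\max\{0,\ \alpha\cdot x-h(\alpha)\}.$$
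Let $Q$ be a successor of $P$, and follow a path from Lemma 2.4 until it first leaves $P$. By minimality,
$$Q=P[y+g_B]\quad\text{for some }y\in P\text{ and some block }B\text{ of }Q. \tag{2}$$

To count successors, we list pairwise incomparable octagons strictly containing $P$, such that each successor contains a listed octagon. Each successor is then itself listed. Each listed octagon contains a successor, and so equals it by incomparability. Thus the list consists exactly of the successors.

**The full-dimensional case.** Let $\alpha$ be the normal of an oblique facet. Obtain $c$ from $h$ by adding $1$ to $h(\alpha)$ only. We claim that $c$ is closed.

Only instances of (1) with left side $c(\alpha)$ can fail. So suppose that $\alpha=\beta+\gamma$ with nonzero $\beta,\gamma\in U_0+U_0$. If $h(\alpha)=h(\beta)+h(\gamma)$, then $\beta$ and $\gamma$ are constant on the facet. Both then lie in $\{\alpha,-\alpha\}$, which is impossible. Hence $h(\alpha)+1\le h(\beta)+h(\gamma)$, as claimed.

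By Lemma 2.2 there is an octagon $Q_\alpha$ whose excess is the indicator of $\{\alpha\}$. We list every $Q_\alpha$.

Next let $F$ be an axial facet with normal $u$. Lemma 2.2(b) gives
$$h_F(v)=h(u+v)-h(u)\qquad(v\in U,\ v\perp u). \tag{3}$$
For $y\in F$, the excess $\delta_{y+u}$ is therefore the indicator of
$$\{u\}\cup\{u+v: v\perp u,\ v\in E_F(y)\}. \tag{4}$$
The point $y$ is an exit exactly when (4) contains no oblique facet normal. By Lemma 2.3, every exit can be replaced by a central exit with the same pattern and no larger excess.

We list $P[y+u]$ for one central exit $y$ of each pattern that occurs at exits. This gives $\mu(F)$ octagons. By (4), all the listed octagons are pairwise incomparable.

A successor $Q$ is full-dimensional, so its blocks are singletons. By (2), $Q=P[y+u]$ with $y\in P$ and $u\in U$. If $y+u$ violates an oblique facet inequality with normal $\alpha$, then $Q\supseteq Q_\alpha$. Otherwise it violates an axial facet inequality, whose normal must be $u$. Then $y$ is an exit of that facet, and again $Q$ contains a listed octagon. Hence
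$$\nu(P)=\sum_F\mu(F).$$

Suppose now that $P$ is thick. Formula (3) also gives the maximum of $x_v$ on the real facet of $\bar P$, which has dimension $d-1$. So the only constant coordinate on $F$ is that of $u$, and all the others are wide. For central $y\in F$, the set (4) is $\{u\}$. Thus every facet has weight $1$.

**The general case.** Let $Z$ be the set of constant coordinates, and let $C_1,\dots,C_k$ be the classes of tied coordinates. After sign changes and an integer translation, $P$ lies in
$$L=\{x\in\mathbb Z^d: x_i=0\text{ for }i\in Z,\ \ x_i=x_j\text{ whenever }i,j\text{ are tied}\}\cong\mathbb Z^k.$$
The set $L$ is cut out by octagonal constraints. The restrictions of $\Phi$ to $L$ are all the $k$-dimensional octagon normals, possibly together with $0$ and vectors $\pm2e_a$. So the octagons contained in $L$ correspond exactly to the octagons of $\mathbb Z^k$.

It follows that $P^\circ$ is a full-dimensional octagon, that $\sigma(P)=\sigma(P^\circ)$, and that $P$ has $\nu(P^\circ)$ successors inside $L$. We list these successors, and two further families.

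*Breaking a tie.* Let $A$ be a nonempty proper subset of $C_a$, and write $\mathbf 1_A$ for its indicator vector. By Lemma 2.4 there is $y\in P$ with $y+\mathbf 1_{C_a}\in P$. Put $x=y+\mathbf 1_A$.

Unless $\alpha=e_i-e_j$ with $i,j\in C_a$, the value $\alpha\cdot x$ lies between $\alpha\cdot y$ and $\alpha\cdot(y+\mathbf 1_{C_a})$. Hence $Q_A=P[x]$ has as its excess the indicator of
$$\{e_i-e_j:i\in A,\ j\in C_a\setminus A\}.$$
These $\sum_a(2^{n_a}-2)$ octagons are pairwise incomparable.

*Moving constant coordinates.* Let $g\in\{-1,0,1\}^d$ be nonzero and supported on $Z$, and let $y\in P$. The excess $\delta_{y+g}(\alpha)$ is as follows.

- If $\alpha$ is supported on $Z$, it is $\max\{0,\alpha\cdot g\}$.
- If $\alpha$ is supported outside $Z$, it is $0$.
- If $\alpha=u+v$ with $u$ supported on $Z$ and $v$ outside $Z$, it is $1$ when $g_u=1$ and $v\in E_P(y)$, and $0$ otherwise.

Suppose that $\delta_{y+g}\le\delta_{y'+g'}$. Then $g_u=1$ implies $g'_u=1$; fix one such $u$. If $g_v=0$ and $g'_v=1$ for some $v$, the inequality fails at $u-v$. So $g=g'$, and then $E_P(y)\subseteq E_P(y')$.

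We list $P[y+g]$ for each $g$ and for one central $y$ of each pattern. This gives $(3^z-1)\pi(P)$ pairwise incomparable octagons.

Octagons from different families are also incomparable:

- A successor inside $L$ has positive excess at a normal supported on the core coordinates. Both new families have excess zero there.
- Neither new family has a member contained in $L$.
- Each $Q_A$ has excess only at normals supported outside $Z$, where each $P[y+g]$ has none.

Finally, let $Q=P[y+g_B]$ be a successor that is not contained in $L$, so that $y+g_B\notin L$. For $u,v\in B$, the difference $x_u-x_v$ is constant on $Q$ and hence on $P$. There are therefore two cases.

If $g_B$ is supported on $Z$, then $Q$ contains a listed octagon by Lemma 2.3. Otherwise $g_B$ is plus or minus the indicator of a nonempty proper subset of some $C_a$. Then $y+g_B$ takes two consecutive values on $C_a$. If $A$ is the set of coordinates with the larger value, then $Q\supseteq Q_A$.

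The list is thus complete, and Lemma 2.1 gives the formula. ∎

The formula also shows that $TD(P)$ is hard to compute.

**Corollary 2.1** *Computing $TD(P)$ from a list of constraints, with $d$ part of the input, is #P-hard under Turing reductions.*

*Proof.* Counting the points $x\in\{0,1\}^d$ that satisfy given constraints $x_i+x_j\ge1$, with $i\neq j$, is #P-complete [12]. These points form an octagon $P$ on which every coordinate is narrow. By Theorem 2.1, $TD(P\times\{0\})-TD(P)=2\pi(P)=2|P|$. ∎

### 2.3 Positive examples: proof of Theorem 2.2

Let $P$ be an integer or real octagon, and let $h=h_P$. For perpendicular $u,v\in U$, put
$$\varepsilon(u,v)=h(u)+h(v)-h(u+v)\ge0.$$
Order the edges of the complete graph on $U$ linearly, from light to heavy. Make the $d$ *antipodal* edges $\{u,-u\}$ the heaviest, and order the others by $\varepsilon$, breaking ties arbitrarily.

A *star* consists of a centre and a possibly empty set of leaves, and it covers the edges from its centre to its leaves. A star with centre $u$ is *good* if, for any two leaves $v,w$, the edge $vw$ is not the heaviest edge of the triangle $uvw$.

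**Lemma 2.5** *For each good star with centre $u$, some point of $P$ maximizes $x_u$ and also maximizes $x_u+x_v$ for every leaf $v\neq-u$.*

*Proof.* Discard the leaf $-u$ if it is present. By goodness, no two remaining leaves are antipodal. Assign $x_u=h(u)$, and for each leaf $v$ assign
$$x_v=h(u+v)-h(u)=h(v)-\varepsilon(u,v).$$
The constraints on the centre and at most one leaf hold by Lemma 2.2(b).

For two leaves $v,w$, goodness gives $\varepsilon(v,w)\le\varepsilon(u,v)+\varepsilon(u,w)$. This says that $x_v+x_w\le h(v+w)$. The other constraints follow from subadditivity:
$$x_v-x_w=h(u+v)-h(u+w)\le h(v-w),$$
$$-x_v-x_w=2h(u)-h(u+v)-h(u+w)\le h(-v-w).$$
Lemma 2.2(a) now extends the assignment to a point of $P$. ∎

**Lemma 2.6** *For $d\ge2$, there are at most $q_d$ good stars that cover every non-antipodal edge and have every vertex among their centres.*

*Proof.* We begin with triangles and copies of $K_4$.

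A triangle can be covered by two good stars centred at any two prescribed vertices. One of these vertices lies on the heaviest edge and takes both of its edges. The other takes the remaining edge.

Call a $K_4$ *split* if its two heaviest edges are disjoint. In that case call those two edges *heavy* and the other four *light*. Any heavy edge and any light edge of a split $K_4$ together form a good star.

If a $K_4$ is not split, its two heaviest edges meet at a vertex $u$, and the three edges at $u$ form a good star. It can then be covered by three good stars, centred at $u$ and at any two other vertices.

Every $K_4$ can be covered by four good stars centred at its four vertices. In the non-split case, add a star without leaves. In the split case, orient the cycle of light edges, and give each vertex its outgoing light edge and its heavy edge.

*The initial cover.* Choose disjoint pairs $p_1,\dots,p_d$, where $p_s$ is the lightest edge on the vertices not used earlier. Let $K_{st}$ be the complete graph on $p_s\cup p_t$.

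Take each $p_s$ as a one-edge star. For $s<t$, take also the two stars that have a centre in $p_t$ and leaf set $p_s$. These $d^2$ stars are good and cover all edges. Every vertex outside $p_1$ is the centre of a star with leaf set $p_1$.

If $d$ is even, replace the four stars inside $K_{12}$ by four stars centred at its four vertices. Since $q_d=d^2$, we are done.

If $d=3$, the non-antipodal edges form an octahedron, and four alternate faces partition them. Any two of these faces share one vertex, and each of the six vertices arises once in this way. Since $K_4$ has an orientation with all out-degrees at most $2$, we can assign each vertex to one of its faces with at most two vertices per face. Two stars per face then give the required $8=q_3$ stars.

Now let $d\ge5$ be odd. We must save one star from the initial cover and make every vertex a centre.

If $K_{st}$ is split, its heavy edges run between the two pairs, because its lightest edge is one of the pairs. So the four edges between $p_s$ and $p_t$ can be covered by two good stars centred in whichever of the two pairs we choose.

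*Case 1: some $K_{st}$ with $s,t\ge2$ is not split.* Replace its four stars by three. Choose $r\notin\{1,s,t\}$, and replace the stars inside $K_{1r}$ by four stars centred at its four vertices. Every vertex is now a centre.

*Case 2: Case 1 fails, but some $K_{1t}$ is not split.* Replace its four stars by three whose centres include both vertices of $p_1$. Choose $r\notin\{1,t\}$, and centre the two stars between $p_r$ and $p_t$ in $p_t$. Again every vertex is a centre.

*Case 3: every $K_{st}$ is split.* Every antipodal edge is then heavy. On any three pairs, the heavy edges form either two triangles or a hexagon.

Suppose that they always form two triangles. Then a vertex of $p_1$ and its $d-1$ heavy neighbours form a clique of heavy edges, and no heavy edge leaves this clique. The antipodal edges therefore match its $d$ vertices perfectly. This is impossible because $d$ is odd.

So the heavy edges on some three pairs $p_r,p_s,p_t$ form a hexagon. The pairs are its long diagonals, and its short diagonals form two triangles. Take a good two-edge star in each triangle. Five light edges remain, namely two short diagonals and the three pairs.

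Assign each of the five to one of $K_{rs},K_{st},K_{rt}$ that contains it, with at most two assigned to each. If the two short diagonals lie in different copies of $K_4$, assign the three pairs cyclically. If both lie in $K_{rs}$, say, assign $p_r$ to $K_{rt}$ and assign $p_s,p_t$ to $K_{st}$.

Join each assigned edge to its own heavy edge of that $K_4$, and take the sixth heavy edge alone. The three pairs are now covered by eight good stars instead of nine.

It remains to choose the centres. Take distinct $a,b\notin\{r,s,t\}$. For every $i\notin\{a,b\}$, centre the stars between $p_a$ and $p_i$ in $p_i$. Centre those between $p_a$ and $p_b$ in $p_a$, and those between $p_b$ and $p_r$ in $p_b$. ∎

*Proof of Theorem 2.2.* Lemmas 2.5 and 2.6 give $\sigma(P)\le q_d$. Every octagon containing $V_{moc}$ contains $P$. As in [3], a learner that prefers smaller sets is therefore taught by at most $q_d$ positive examples.

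For the lower bounds, divide the coordinates into two groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $W$ be the octagon defined by
$$x_u\le4,\qquad x_u+x_v\le5\ \text{ within a group},\qquad x_u+x_v\le7\ \text{ across the groups},$$
where $u,v\in U$ and $u\perp v$. There are $q_d$ cross constraints, and each is attained at a point $4u+3v$ of $W$.

If $x\in W$ and $x_u+x_v>6.5$, then $x_u>2.5$ and $x_v>2.5$. At most one vector $u$ from each group can have $x_u>2.5$. So at most one cross sum exceeds $6.5$ at any point of $W$. Hence $\sigma(W)\ge q_d$.

Now lower an arbitrary subset of the cross bounds from $7$ to $6.5$. This produces $2^{q_d}$ distinct octagons. Under any preference order, one of them is preferred to none of the others. Its examples must exclude the $q_d$ octagons of this family that differ from it in a single bound. Each example excludes at most one of these, so $q_d$ examples are needed.

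All these arguments apply over both $\mathbb Z$ and $\mathbb R$. ∎

### 2.4 The worst case: proof of Theorem 2.3

**Part (c).** The upper bound follows from Theorems 2.1 and 2.2, since there are at most $2d^2$ facets.

For equality, take $W$. Its constraints are attained at the integer points $4u$, $4u+v$ and $4u+3v$. Each constraint defines a facet, since it is the only tight one at the corresponding real point $4u$, $\frac52(u+v)$ or $\frac72(u+v)$. By (3), the nonconstant coordinates on axial facets have width $2$ or $6$. So $W$ is thick and $TD(W)=2d^2+q_d$.

**Part (b).** The unit cube has $2d$ facets, each of weight $2^{d-1}$. So it attains the stated value.

Let $P$ be any full-dimensional octagon. For $u\in U$, let $\varphi_u$ be half the number of oblique facets with a normal $u+v$, plus the weight of the axial facet with normal $u$ if there is one. Then $\nu(P)=\sum_u\varphi_u$.

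If $u$ is the normal of a facet $F$, let $m$ be the number of narrow coordinates $j$ of $F$ for which neither $u+e_j$ nor $u-e_j$ is a facet normal. If $u$ is not a facet normal, let $m=0$. By (4), an exit has at most one possible value in each of the other narrow coordinates. Hence
$$\varphi_u\le 2^m+(d-1-m)\le2^{d-1}. \tag{5}$$
For $d\le2$ this finishes the proof, because $\sigma(P)\le\kappa_d$ in those dimensions.

Let $d\ge3$. Call $u$ *special* if $m=d-1$ and $F$ is an entire unit $(d-1)$-cube. If $u$ is not special, then
$$\varphi_u\le3\cdot2^{d-3}.$$
For $m\le d-2$ this follows from (5). For $m=d-1$ we have $\varphi_u\le|F|$, where $|F|$ counts the points of $F$. An octagon properly contained in a unit cube omits at least a quarter of its points, because each constraint involves at most two coordinates.

If $u$ is special, no other facet normal has positive inner product with $u$. Every point of $P$ can then be moved in direction $u$, staying in $P$, until it reaches $F$. So every coordinate other than that of $u$ is narrow on $P$.

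Suppose that at least three directions are special. Two of them are perpendicular, so all coordinates are narrow and $P$ lies in a unit cube. If $P$ were not the whole cube, some constraint with normal $v+w$ would exclude every vertex that maximizes both $x_v$ and $x_w$. Only $-v$ and $-w$ could then be special. Hence $P$ is the cube.

If at most two directions are special, Theorem 2.2 gives
$$TD(P)\le d\,2^d-(d-1)2^{d-2}+q_d\le d\,2^d+4\le d\,2^d+\kappa_d.$$
The middle inequality is an equality for $d=3,4$. For $d\ge5$ it follows from $d^2\le(d-1)2^{d-2}$.

**Part (a).** Put $M_k=k2^k+\kappa_k$, so that $M_1=4$, $M_2=12$ and $M_3=28$. For $k\ge4$, Theorem 2.2 gives
$$M_k\le k2^k+k^2<3^k.$$
The last inequality reads $80<81$ at $k=4$, and follows for larger $k$ by induction. In particular, $M_k\le\frac43\cdot3^k$ for all $k\ge1$.

By Theorem 2.1, a single point has $TD(P)=1+(3^d-1)=3^d$.

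Now suppose that the core of $P$ has dimension $k$, with $1\le k<d$. Put $r=\sum_a(n_a-1)$, so that $r+z=d-k$. We have $\pi(P)\le2^k$ and
$$\sum_a(2^{n_a}-2)\le2(2^r-1)\le2^k(3^r-1).$$
Theorem 2.1 and part (b) therefore give
$$TD(P)\le M_k+2^k\left(3^{d-k}-1\right)\le\tfrac23\cdot3^k\left(3^{d-k}+1\right)\le\tfrac89\cdot3^d.$$
Thus $TD(\mathcal O_d)=\max\{3^d,M_d\}$. This is $M_d$ for $d\le3$. For $d\ge4$ it is $3^d$, and only single points attain it. ∎

## 3 Future Work

Lemma 2.1 holds for bounded integer polytopes with any fixed finite set of normals. Our count of successors, however, uses the extension property of octagonal constraints. It would be useful to know for which other sets of normals a single point is the hardest concept to teach.

Our results also concern a teacher who knows the target. It remains to be seen how close a counterexample-guided procedure with an ordinary verifier can come to the $4\lfloor d^2/4\rfloor$ positive examples of Theorem 2.2.
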